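# Public Inception: How Many Victims Can One Lie Steer?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an inception attack (McMahan et al., 2024), a player misreports its own reward function to change how its opponent plays. We ask how many different victims a single public misreport can steer independently, when each victim responds robustly to the Nash equilibria of its own perceived game. For Markov games with horizon $H$, state set $S$ and $n\times m$ actions, the answer is $\Theta\big(H^2|S|^2\,nm\log\binom{n+m}{m}\big)$, once each parameter exceeds an absolute constant. Lies with a dominant strategy steer at most $H|S|\log_2 m$ victims. We also show that optimizing a public lie in normal-form games is in NP when the attacker has three actions and is $\exists\mathbb R$-complete when it has four. With four actions, every successful lie may need irrational entries.

## 1 Introduction

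Misinformation is usually broadcast. A player who advertises false preferences is heard by many potential opponents, each with its own objective. A player who does not know its opponent's rewards is in the same position, since one story has to work on every possible opponent.

McMahan et al. (2024) introduced inception attacks against one victim whose rewards the attacker knows. The attacker announces a fake reward function, which we call a *lie*. The victim forms a set of possible attacker policies and optimizes against the worst of them. Their attack algorithm searches over lies that have a dominant strategy.

A dominant lie plants the same belief in every listener. A general lie need not, because each victim combines it with its own rewards when solving the perceived game. We ask how far this goes: how many victims can receive independent instructions from one announcement?

**Our Contributions.** We call this number the *capacity* and determine it up to a constant factor. The table shows the results for $n,m\ge100$ and, in the second row, $H,|S|\ge4$.

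| | Dominant lies | Entries in a lie | Capacity of general lies |
|---|---|---|---|
| Normal-form games | $\le\log_2 m$ | $nm$ | $\Theta\big(nm\log\binom{n+m}{m}\big)$ |
| Markov games | $\le H\lvert S\rvert\log_2 m$ | $H\lvert S\rvert nm$ | $\Theta\big(H^2\lvert S\rvert^2nm\log\binom{n+m}{m}\big)$ |

Thus an $n\times n$ lie can steer $\Theta(n^3)$ victims with only $n^2$ entries, and infinite precision does not allow more. The upper bounds hold for all parameter values and all victims.

We then show that the best public lie is hard to find. The normal-form problem is $\exists\mathbb R$-complete with four attacker actions, even when the optimum is promised to be $0$ or $1$. There are rational instances with optimum $1$ in which every rational lie earns $0$. With at most three attacker actions, small integer lies are always optimal.

### 1.1 Related Work

**Payoff Misreporting and Design.** The closest model is that of McMahan et al. (2024). Birmpas et al. (2020) and Chen et al. (2022) compute optimal misreports against one known Stackelberg leader. Wu et al. (2024) install a unique equilibrium in a zero-sum Markov game by changing both players' rewards. Brill et al. (2016) prove NP-hardness for completing a partly specified game to obtain desired equilibrium behavior. Each of these works designs a single game, whereas a public lie is shared by many.

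**VC Dimension.** Capacity is a form of VC dimension. Our upper bound follows the cell-counting method of Warren (1968), Goldberg and Jerrum (1995), and Karpinski and Macintyre (1997). Our lower bounds use bit extraction, an idea from neural networks (Koiran and Sontag, 1997; Bartlett et al., 2019). Here the extraction has to be performed by a victim's equilibrium reasoning.

The closest quantitative result is due to Kalmanovich and Kontorovich (2026). Using deformed products, they show that polytopes with $k$ vertices in $\mathbb R^d$, $d\ge4$, have VC dimension $\Theta\big(dk\log\binom kd\big)$. For $d=n$ and $k=n+m$, this agrees with our normal-form bound when $m\ge n$ and exceeds our upper bound when $m=o(n)$. Their queries are points with arbitrary coordinates, while a victim sees only which supports are compatible with a lie.

**Real Algebraic Hardness.** Many equilibrium decision problems are $\exists\mathbb R$-complete with three or more players (Berthelsen and Hansen, 2019). Our problem has two players. We reduce from matroid representability (Kim et al., 2024), in the tradition of Mnëv (1988).

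### 1.2 Notations

**Markov Games.** A game has state set $S$, horizon $H$, known transitions $P$ and a fixed initial state. The victim has $n$ actions and the attacker has $m$. Policies are Markovian, and $V_1^{\pi_1,\pi_2}$ is the victim's expected total reward. A *stage* is a pair $(h,s)$.

A policy pair is a Markov perfect equilibrium (MPE) if it forms a Nash equilibrium (NE) of every stage game, whose entries are rewards plus expected continuation values. Equivalently, at every stage each policy uses only actions that are optimal in the decision process induced by the other policy.

**Normal-form Games.** When $H=|S|=1$, we write $A$ for the victim's matrix, $B$ for the attacker's true matrix and $C$ for the lie. The victim chooses rows. We write $\Delta(I)$ for the distributions supported in $I$. Throughout,
$$r=\min(n,m),\qquad M=\max(n,m),\qquad \Lambda=\log_2\tbinom{n+m}{m}=\Theta\big(r\log(2M/r)\big).$$

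## 2 Public Inception

An *audience* is a list of victim reward functions $R_1^1,\dots,R_1^K$ with common dynamics. Every victim hears the same lie $R_2^\dagger$ and plays its own two-player game against the attacker. We use the Nash belief and the worst-case response of McMahan et al. (2024, Examples 3–4 and Observation 1).

**Assumption 1 (Victim Behavior).** A victim with rewards $R_1$ believes that the attacker's policy lies in
$$\Pi_2^b=\{\pi_2:(\pi_1,\pi_2)\text{ is an MPE of }(R_1,R_2^\dagger)\text{ for some }\pi_1\},$$
which is nonempty and compact. It plays a policy from its *response set*
$$\Pi_1^*(R_1,R_2^\dagger)=\arg\max_{\pi_1}\ \min_{\pi_2\in\Pi_2^b}V_1^{\pi_1,\pi_2}.$$

**Example 1 (One Lie, Two Beliefs).** Take four rows and columns $L,R$. The first victim earns $1$ at $(1,L)$ and $(2,R)$, earns $0$ elsewhere in rows $1,2$, and earns $-1$ in rows $3,4$. The second victim is the same with the two pairs of rows exchanged. Suppose the lie prefers $L$ against rows $1,2$ and $R$ against rows $3,4$. The first victim then expects $L$ and the second expects $R$.

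**Definition 1 (Capacity).** Fix two victim actions $o_0,o_1$. An audience is *steerable* if for every $\omega\in\{0,1\}^K$ there is a lie such that, for every $\nu$, all policies in $\Pi_1^*(R_1^\nu,R_2^\dagger)$ begin with $o_{\omega_\nu}$ with probability one. The *capacity* is the largest size of a steerable audience, over all dynamics with the given $H,|S|,n,m$.

**Observation 1 (Dominant Lies).** A lie with a strictly dominant Markov-perfect strategy plants one of $m^{H|S|}$ deterministic policies in every victim. Such lies therefore steer at most $H|S|\log_2m$ victims.

## 3 The Capacity of a Lie

We first bound how much of a lie any victim can see. We then construct victims who read that much.

### 3.1 What Victims Can See

A *pattern* $(I,J)$ assigns to each stage nonempty sets $I_{h,s}\subseteq[n]$ and $J_{h,s}\subseteq[m]$, each of size at most $r+1$. The *signature* of a lie is the set of patterns for which some victim policy supported in $I$ makes every action in $J$ optimal under the lie. The signature does not involve the victim's rewards.

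**Lemma 1 (Signatures).** Two lies with the same signature give every victim the same response set.

It remains to count signatures. Membership of a pattern is governed by a quadratic system, and we count the cells cut out by the critical values of these systems.

**Theorem 1.** For any dynamics, the number of signatures is $2^{O(H^2|S|^2nm\Lambda)}$. Hence the capacity is $O(H^2|S|^2nm\Lambda)$.

**Remark 1 (Sampled Victims).** Suppose victims are drawn from a population, and a lie's score against a victim lies in $[0,1]$ and depends on the lie only through the response set. By Theorem 1, Hoeffding's inequality and a union bound, $O\big((H^2|S|^2nm\Lambda+\log(1/\delta))/\epsilon^2\big)$ samples suffice to estimate the mean scores of all lies within $\epsilon$, with probability $1-\delta$.

### 3.2 Steering Many Victims

Our lies describe polytopes, and our victims search those polytopes through their equilibrium conditions.

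A *system* is a list of affine functions $\tau_1,\dots,\tau_\ell$ of $x\in\mathbb R^p$. We require that no nonzero $x\ge0$ makes all their linear parts nonnegative. A point is *feasible* if $x\ge0$ and $\tau(x)\ge0$.

A *test* is a list of affine functions $\sigma_1,\dots,\sigma_p$ of $y\in\mathbb R^\ell$. It *accepts* a feasible $x$ if some $y\ge0$ satisfies
$$\sigma(y)\ge0,\qquad x_i\sigma_i(y)=0\ \ \forall i,\qquad y_j\tau_j(x)=0\ \ \forall j.\tag{1}$$

Define a game $\Gamma(\sigma,\tau)$ with rows $0,\dots,p$ and columns $0,\dots,\ell$. Let $\hat\sigma_i$ and $\hat\tau_j$ be obtained by multiplying constant terms by $y_0$ and $x_0$, respectively.

- The victim earns $0$ from row $0$ and $-\hat\sigma_i(y)$ from row $i$.
- The attacker's fake reward is $0$ from column $0$ and $-\hat\tau_j(x)$ from column $j$.

The lie thus depends only on the system, and the victim only on the test. An *alarm* is an NE with $y_0>0$.

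**Lemma 2 (Alarms).** In every alarm, $x_0>0$, both players earn $0$, and $(x_1,\dots,x_p)/x_0$ is accepted. Every accepted point arises from an alarm in this way.

We need a variable that a victim can confine to any set of digits. There are two implementations, one using many columns and one using many rows.

**Lemma 3 (Dials).** For $q\ge4$, there is a *wide* system with $2$ variables and $2q$ inequalities, and a *tall* system with $2q-1$ variables and $2$ inequalities. Each has a linear function $\xi$ and feasible points $z^0,\dots,z^{q-1}$ with $\xi(z^d)=d$. For each nonempty $D\subseteq\{0,\dots,q-1\}$, some test accepts exactly $\{z^d:d\in D\}$.

We call either system a *dial of range $q$*. Dials can be compared with entries of a table stored in the lie.

**Lemma 4 (Lookup).** Let $\theta$ be a real $\alpha\times\beta$ table with $\beta\ge4$. Let $w$ be an affine function of the variables of zero or more dials. These dials extend to a system with $\alpha+2$ more variables and $3\beta+2$ more inequalities that has the following property. For each entry $(a,b)$ and each choice of dial tests, there is a test, independent of $\theta$ and $w$, that accepts some point if and only if $w=\theta_{ab}$ at a point accepted by the dial tests.

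#### 3.2.1 Normal-form Games

Let $w$ be the integer whose base-$q$ digits are shown on the dials. Victim $(a,b,i)$ looks up $\theta_{ab}$ while fixing the $i$-th bit of $w$. An alarm exists exactly when $\theta_{ab}$ has that bit. The victim runs one such search for each bit value, and each alarm makes one of $o_0,o_1$ unsafe. There is room for $\Omega(nm)$ table entries with $\Omega(\Lambda)$ bits each.

**Theorem 2.** For $n,m\ge100$, the capacity of $n\times m$ normal-form games is $\Theta(nm\Lambda)$.

#### 3.2.2 Markov Games

Placing a table at each stage gains one factor of $H|S|$. A second factor comes from sharing the dials. We put tables in the first half of the horizon and dials in the second half. The attacker's fake continuation value then encodes the positions of all the dials at once, and every table entry can be compared with it.

**Theorem 3.** For $n,m\ge100$ and $H,|S|\ge4$, the capacity of Markov games is $\Theta(H^2|S|^2nm\Lambda)$.

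## 4 Optimizing a Public Lie

Now suppose a normal-form audience $A^1,\dots,A^K$ is given, and the attacker maximizes its worst-case true reward.

**Definition 2 (Optimal Public Inception).** An optimal public lie is a matrix $C$ attaining
$$\max_C\ \max_{y\in\Delta([m])}\ \min_{\nu\in[K]}\ \min_{x\in\Pi_1^*(A^\nu,C)}x^\top By.\tag{PINC}$$

The maximum exists by Lemma 1. For $K=1$, this is the inception problem of McMahan et al. (2024) with Nash beliefs. Its decision version has rational input and asks whether the optimum reaches a given threshold. Recall that $\exists\mathbb R$ consists of the problems reducible to solvability of polynomial inequalities over the reals.

Up to additive constants, the rows of $C$ are vectors in $\mathbb R^{m-1}$. In the plane, only their cyclic arrangement matters. In three dimensions, an audience can force them to realize a prescribed configuration of points and lines.

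**Theorem 4.**

1. If $m\le3$, some optimal lie has integer entries of absolute value at most $2n+2$, and the decision problem is in NP.
2. If $m=4$, the decision problem is $\exists\mathbb R$-complete. Hardness holds even when the optimum is promised to be $0$ or $1$.
3. For every real number field $F$, there is a rational instance with $m=4$ and optimum $1$ in which a lie earns $0$ unless its entries generate a field containing a copy of $F$.

For $F=\mathbb Q(\sqrt2)$, every rational lie earns $0$, however close it is to an optimal one.

## 5 Conclusions

We determined how many victims one fake reward function can steer. The answer is quadratic in the number of stages and exceeds the number of entries in the lie. We also located the point, between three and four attacker actions, at which optimal public lies can be forced to be irrational.

The lower bounds are worst-case statements. They use specially constructed victims, exact ties and high-precision rewards. We do not determine the capacity for random victims or for victims who compute approximate equilibria.

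**Broader Impact Statement.** These results suggest that testing an announced reward function on one agent may say little about its effect on another. The constructions are theoretical and do not target a deployed system.

## A Proofs for Section 3.1

### A.1 Proof of Lemma 1

Fix $R_1$. Let $E$ be the set of policies $\pi_2$ for which the signature contains a pattern $(I,J)$ such that $\pi_2$ is supported in $J$ and every action in $I$ is optimal for the victim against $\pi_2$. Then $E\subseteq\Pi_2^b$, and $E$ depends on the lie only through its signature. It suffices to show that every victim policy $\pi$ has the same worst-case value over $E$ as over $\Pi_2^b$.

Take an MPE. At a stage with strategies $(x,y)$ and stage matrices $(Q_1,Q_2)$, define
$$X=\{x'\in\Delta(\operatorname{supp}x):Q_2^\top x'=Q_2^\top x\},\qquad Y=\{y'\in\Delta(\operatorname{supp}y):Q_1y'=Q_1y\}.$$
By backward induction, any choice from $X\times Y$ at each stage is an MPE with the same stage values. Vertices of $X$ have support size at most $\min(n,m+1)$, and vertices of $Y$ at most $\min(m,n+1)$. Choosing vertices everywhere therefore gives an attacker policy in $E$.

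The value $V_1^{\pi,\pi_2}$ is affine in each stage strategy of $\pi_2$ separately. Its minimum over the product of the sets $Y$ is thus attained at a tuple of vertices. So some policy in $E$ is at least as bad for $\pi$ as the original attacker policy. ∎

### A.2 Proof of Theorem 1

We use two standard facts.

- **(F1)** (Heintz, 1983.) Suppose a complex algebraic set is defined by $e$ equations of degree at most $2$, and its image under a coordinate projection is not Zariski dense. Then a nonzero polynomial of degree at most $2^e$ vanishes on the image. This follows from the Bézout inequality and the fact that projection does not increase degree.
- **(F2)** (Warren, 1968.) The complement in $\mathbb R^N$ of the zero set of a nonzero polynomial of degree at most $D$, where $D\ge1$, has at most $(cD)^N$ connected components. Here $c$ is an absolute constant.

Let $T=H|S|$ and $N=Tnm$, and regard a lie as a point $R\in\mathbb R^N$.

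**A continuous measure of infeasibility.** Fix a pattern $(I,J)$. Let $z$ consist of variables $x_{h,s,i}$ for $i\in I_{h,s}$ and variables $v_{h,s}$. Their number is $d\le3Tr$. With $v_{H+1,s}=0$, put
$$Q_{h,s,j}=\sum_{i\in I_{h,s}}x_{h,s,i}\Big(R_h(s,i,j)+\sum_{s'}P_h(s'\mid s,i,j)\,v_{h+1,s'}\Big).$$
The pattern is in the signature of $R$ exactly when some $z$ satisfies, at every stage,
$$x_{h,s}\ge0,\qquad\sum_ix_{h,s,i}=1,\qquad Q_{h,s,j}\le v_{h,s}\ \ \forall j,\qquad Q_{h,s,j}\ge v_{h,s}\ \ \forall j\in J_{h,s}.$$
Write these conditions as at most $7TM$ inequalities $g(R,z)\le0$ of degree at most $2$, splitting each equation in two. Define
$$\phi_{I,J}(R)=\min_z\max_g g(R,z)\ge0.$$
The sublevel sets in $z$ are bounded, locally uniformly in $R$. Indeed, the first two conditions bound $x$, and then $J_{h,s}\ne\emptyset$ bounds $v$ by backward induction. So the minimum is attained and $\phi_{I,J}$ is continuous. The pattern is in the signature exactly when $\phi_{I,J}(R)=0$.

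**Its level sets lie in hypersurfaces.** Suppose $\phi_{I,J}(R)=\varepsilon$. At a minimizer, $0$ lies in the convex hull of the gradients of the active functions. By Carathéodory's theorem, there are a set $G$ of at most $d+1$ of these functions and weights $\lambda$ with
$$g(R,z)=\varepsilon\ \ (g\in G),\qquad\sum_{g\in G}\lambda_g\nabla_zg(R,z)=0,\qquad\sum_{g\in G}\lambda_g=1.\tag{2}$$
View (2) as at most $2d+2$ equations of degree at most $2$ in complex variables $(R,\varepsilon,z,\lambda)$.

Fix $R$. On the smooth part of any irreducible component of the solution set,
$$\mathrm d\varepsilon=\sum_g\lambda_g\,\mathrm d\varepsilon=\sum_g\lambda_g\nabla_zg\cdot\mathrm dz=0.$$
So $\varepsilon$ takes finitely many values for each $R$. The projection of (2) to $(R,\varepsilon)$ is therefore a constructible set of dimension at most $N$. By (F1), a nonzero polynomial of degree at most $4^{d+1}$ vanishes on it. Taking real or imaginary parts of the coefficients gives a nonzero real polynomial vanishing on its real points.

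We now use $\sum_{i\le b}\binom ai\le(ea/b)^b$ for $b\le a$. It shows that there are $2^{O(T\Lambda)}$ patterns. It also shows that each pattern has at most $(7eM/4r)^{4Tr}=2^{O(T\Lambda)}$ choices of $G$. The product of all the resulting polynomials is a nonzero real polynomial $f(R,\varepsilon)$ of degree $2^{O(T\Lambda)}$. It vanishes whenever $\phi_{I,J}(R)=\varepsilon$ for some pattern.

**Counting.** Choose one lie for each of the finitely many signatures. Choose $\varepsilon>0$ smaller than every positive value of every $\phi_{I,J}$ at these lies, and such that $f(\cdot,\varepsilon)\not\equiv0$. The last condition excludes only finitely many $\varepsilon$.

The chosen lies have distinct sign vectors $(\operatorname{sign}(\phi_{I,J}-\varepsilon))_{I,J}$, with no zero entries. Perturb each lie so that $f(\cdot,\varepsilon)\ne0$ there, without changing its sign vector. The sign vector is constant on each component of $\{f(\cdot,\varepsilon)\ne0\}$. By (F2), there are $2^{O(NT\Lambda)}$ signatures.

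By Lemma 1, steering $K$ victims requires $2^K$ distinct signatures. ∎

## B Proofs for Section 3.2

### B.1 Proof of Lemma 2

If $y_0>0$, column $0$ is a best response, so $\hat\tau(x)\ge0$. The requirement on the linear parts of $\tau$ forces $x_0>0$. Then row $0$ is a best response, so $\hat\sigma(y)\ge0$ and both players earn $0$. After dividing by $x_0$ and $y_0$, the NE conditions are feasibility and (1).

Conversely, given a feasible $x$ and a witness $y$ for (1), normalize $(1,x)$ and $(1,y)$ to probability vectors. ∎

### B.2 Proof of Lemma 3

**Wide dial.** The variables are $(\xi,\eta)$, and $z^d=(d,d^2)$. Use the $q$ edge inequalities of the polygon $\operatorname{conv}\{z^0,\dots,z^{q-1}\}$, together with
$$\delta_d=\eta-2d\xi+d^2\ge0\qquad(0\le d<q).$$
Since $\delta_d(z^e)=(d-e)^2$, the function $\delta_d$ vanishes on the polygon only at $z^d$.

Set $\sigma_\xi=\sum_{d\in D}y_{\delta_d}-1$ and $\sigma_\eta=0$. Acceptance requires $y_{\delta_d}>0$ for some $d\in D$, so the point is $z^d$. Conversely, $z^d$ is accepted with $y_{\delta_d}=1$ and all other coordinates zero.

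**Tall dial.** Use variables $x_c$ for $c\in\{0,\tfrac12,1,\dots,q-1\}$ and the inequalities
$$1-\sum_cx_c\ge0,\qquad\sum_{c\in\mathbb Z}x_c-1\ge0.$$
The feasible points are the distributions on integer indices, and both inequalities are tight at all of them. Let $z^d$ be the $d$-th unit vector and $\xi=\sum_ccx_c$.

Set $\sigma_c=1$ for integers $c\notin D$, and $\sigma_c=c^2-2cy_1+y_2$ for all other $c$. An accepted point is supported in $D$. If its support contained $c<c'$, this quadratic would vanish at both and be negative at $c+\frac12$, violating (1). Conversely, $y=(d,d^2)$ witnesses acceptance of $z^d$ for $d\in D$. ∎

### B.3 Proof of Lemma 4

Index the columns of $\theta$ by $0,\dots,\beta-1$. Add variables $u_1,\dots,u_\alpha$ and two inequalities expressing $\sum_au_a=1$. Add a wide dial of range $\beta$, called the *address*, with functions $\delta_b$. With $L=\max\theta-\min\theta$, add the inequalities
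$$\psi_b=w-\sum_a\theta_{ab}u_a+L\delta_b\ge0\qquad(0\le b<\beta).\tag{3}$$

The test for $(a,b)$ keeps the given dial tests. It assigns the constant $0$ to $u_a$ and the constant $1$ to every other $u_{a'}$. It assigns $y_{\delta_b}-1$ and $y_{\psi_b}-1$ to the two address variables.

At an accepted point, the dial tests accept, $u=e_a$, and $\delta_b=\psi_b=0$. Hence $w=\theta_{ab}$.

Conversely, take an accepted dial point with $w=\theta_{ab}$. Set $u=e_a$ and put the address at $z^b$. Then $\psi_b=0$, and for $b'\ne b$,
$$\psi_{b'}=\theta_{ab}-\theta_{ab'}+L(b-b')^2\ge0.$$
Extend the dial witnesses by $y_{\delta_b}=y_{\psi_b}=1$ and zeros. This satisfies (1). ∎

### B.4 Proof of Theorem 2

The upper bound is Theorem 1.

**Parameters.** Set
$$\alpha=\lfloor n/8\rfloor,\qquad\beta=\lfloor m/24\rfloor,\qquad k=\lfloor r/100\rfloor,$$
and let $q$ be the largest power of two not exceeding $4M/r$. Then $q,\beta\ge4$ and $k\log_2q=\Omega(\Lambda)$. Use $k$ dials of range $q$, wide if $m\ge n$ and tall otherwise. They need at most $0.08n$ variables and $0.08m$ inequalities.

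Apply Lemma 4 with $w=\sum_{t=1}^kq^{t-1}\xi_t$ and a table with entries in $\{0,\dots,q^k-1\}$. The resulting system $\tau$ has $p\le0.205n+2$ variables and $\ell\le0.205m+2$ inequalities.

**The games.** There is a victim $(a,b,i)$ for each entry $(a,b)$ and each bit position $1\le i\le k\log_2q$. For $c\in\{0,1\}$, let $\sigma^c$ be the lookup test for $(a,b)$ whose dials allow exactly those $w$ with $i$-th bit $c$. This restricts a single dial, because $q$ is a power of two. By Lemmas 2 and 4, the game $\Gamma_c=\Gamma(\sigma^c,\tau)$ has an alarm exactly when the $i$-th bit of $\theta_{ab}$ is $c$.

Place $\Gamma_0$ and $\Gamma_1$ on disjoint rows and columns. Add a constant to each player's entries within these blocks to make them positive. Add rows $o_0,o_1$ and a column $*$, and fill in the other entries as follows.

- The fake reward is $1$ at $(o_0,*)$ and $(o_1,*)$, and $0$ elsewhere outside the blocks.
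- A block row pays the victim $-1$ outside its block.
- Row $o_c$ pays the victim $-1$ against column $0$ of $\Gamma_{1-c}$, and $0$ otherwise.

This uses $2p+4\le n$ rows and $2\ell+3\le m$ columns. Give each unused action a sufficiently negative reward for its owner, so that it is strictly dominated. The lie depends only on $\theta$, and the victim's matrix only on $(a,b,i)$.

**The beliefs.** The pair $(o_0,*)$ is an NE. Every NE of a block is an NE of the whole game, since it pays both players positively and leaving the block pays at most $0$.

Conversely, suppose an NE uses a column of $\Gamma_c$. The attacker's best payoff is positive, so the victim uses a row of $\Gamma_c$. The entries outside the block do not distinguish among its rows for the victim, or among its columns for the attacker. So the two strategies, conditioned on the block, form an NE of $\Gamma_c$.

Hence some belief uses column $0$ of $\Gamma_c$ exactly when $\Gamma_c$ has an alarm.

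**The response.** Let $c$ be the $i$-th bit of $\theta_{ab}$. No belief uses column $0$ of $\Gamma_{1-c}$, so $o_c$ guarantees $0$. Any strategy with weight outside $\{o_0,o_1\}$ earns less than $0$ against $*$. Any remaining strategy with weight on $o_{1-c}$ earns less than $0$ against an alarm of $\Gamma_c$. The unique response is therefore $o_c$.

The bits of $\theta$ are arbitrary, so these $\alpha\beta k\log_2q=\Omega(nm\Lambda)$ victims are steerable. ∎

### B.5 Proof of Theorem 3

The upper bound is Theorem 1. Keep $\alpha,\beta,k,q$ and the dial type from B.4. Where a stage uses only some actions, give the others sufficiently negative rewards for their owners. One constant suffices, because we construct finitely many lies and victims. Unspecified rewards are $0$, and unspecified transitions lead to a sink.

**Dynamics.** The states are a sink, a router, a waiting state and $S'=|S|-3$ ordinary states. Let $h_0=\lfloor H/2\rfloor$. Ordinary states at times $2,\dots,h_0$ are *table stages*. Ordinary states at times $h_0+2,\dots,H$ are *dial stages*.

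- Play starts at the router. The victim's action *enter* moves uniformly to the router or an ordinary state.
- At times $2,\dots,h_0-1$, the router moves in the same way regardless of actions.
- The actions at a table stage are those of the lookup game of Lemma 4 with no dials besides the address. The pairs (row $0$, column $\psi_b$) lead to the waiting state.
- The waiting state persists until time $h_0+1$ and then moves to a uniformly random ordinary state.
- Dial stages move to a uniformly random ordinary state regardless of actions.

Together, the dial stages will display $Z=(H-h_0-1)S'k\log_2q$ bits. There is one victim $(t,a,b,i)$ for each table stage $t$, entry $(a,b)$ and bit position $i\in[Z]$. Their number is
$$(h_0-1)S'\alpha\beta Z=\Omega(H^2|S|^2nm\Lambda).$$

**Dial stages.** Each dial stage is a game $\Gamma$ on $k$ dials and one more variable $x_\circ$, with inequality $-x_\circ\ge0$. The victim's dial tests allow all digits, except that bit $i$ must equal $1$. Its test function for $x_\circ$ is $kq^2-\sum_{j\ge1}y_j$, which is nonnegative at the witnesses in B.2.

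The victim's stage reward is $0$ in an alarm. In any other NE it is at least $1$, because row $\circ$ pays $1$ when $y_0=0$.

At each dial stage, add a constant to each row of the fake reward. This preserves the equilibria. If all dial stages play alarms, the displayed string $\omega\in\{0,1\}^Z$ determines the victim's stage strategies, by Lemmas 2 and 3. It therefore determines the attacker's fake value $W(\omega)$ at the waiting state. This value is linear in the row constants, and distinct strings give distinct linear functions. Fix the constants so that $W(\cdot)$ is injective on $\{0,1\}^Z$.

In an MPE, let $U$ and $W$ be the victim's value and the attacker's fake value at the waiting state. They are the same at all times up to $h_0+1$. We have shown that $U\ge0$, and that the values of $W$ attainable with $U=0$ are exactly
$$\{W(\omega):\omega_i=1\}.\tag{4}$$

**Table stages.** Given the desired instructions, let $\omega^{t,a,b}\in\{0,1\}^Z$ list those for the victims $(t,a,b,\cdot)$. At table stage $t$, use the fake rewards of the lookup system with $w=0$ and
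$$\theta^t_{ab}=-W(\omega^{t,a,b}).$$
Including continuation values adds $Wx_0$ to the payoff of each column $\psi_b$. The attacker's stage matrix is then that of (3) with $w=-W$.

Victim $(t,a,b,i)$ has zero rewards at the other table stages. Its values there are nonnegative, and they vanish if $U=0$. At stage $t$, it has the rewards of the lookup test for $(a,b)$, with $1$ subtracted throughout column $0$. This subtraction does not affect best responses. Continuation adds $U\sum_{b'}y_{\psi_{b'}}$ to the payoff of row $0$.

We claim that stage $t$ has an NE with negative victim value if and only if $U=0$ and $-W=\theta^t_{ab}$.

If both equalities hold, Lemmas 2 and 4 give an alarm, whose value is now $-y_0<0$.

Conversely, row $0$ earns at least $-y_0$, so a negative value requires $y_0>0$. As in B.1, we get $x_0>0$ and a feasible point after dividing by $x_0$. In particular, some row $u_{a'}$ is played. Apart from the common term $-y_0$, this row earns at most $0$, while row $0$ earns $U\sum_{b'}y_{\psi_{b'}}\ge0$. The latter must therefore vanish. The strategies are then an alarm of the lookup game with $w=-W$. This gives $-W=\theta^t_{ab}$ and $y_{\psi_b}\ge y_0>0$, so $U=0$. The claim follows.

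Let $V$ be the victim's continuation value after *enter*. It is a linear combination of the table-stage values with positive coefficients. By the claim, (4) and injectivity,
$$\text{some MPE has }V<0\iff\omega^{t,a,b}_i=1.\tag{5}$$

**The first stage.** Scale all victim rewards after time $1$ by a common positive factor, so that their total along any trajectory has absolute value below $\frac12$. For each victim and instruction list for which (5) gives an MPE with $V<0$, fix one. Choose $\epsilon\in(0,\frac12)$ smaller than all these finitely many $|V|$. The first-stage victim rewards and fake rewards are:

| | $*$ | $!$ |
|---|---|---|
| $o_0$ | $2,\ 1$ | $-1,\ 0$ |
| $o_1$ | $1,\ 0$ | $0,\ 1$ |
| enter | $1+\epsilon,\ 1$ | $\epsilon,\ 0$ |

Transitions here depend only on the row, so continuation values do not affect the attacker's choice.

Suppose the instruction is $0$. Then $V\ge0$ in every MPE, so *enter* strictly dominates $o_1$ and every belief begins with $*$. Action $o_0$ guarantees $2$, and every other first action earns less under any continuation. So every response begins with $o_0$.

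Suppose the instruction is $1$. Then some continuation has $V+\epsilon<0$, and $(o_1,!)$ extends it to an MPE. Against this belief, every first action other than $o_1$ earns less than $0$, since $V$ is the victim's best-response continuation value. Action $o_1$ earns exactly $0$ against this belief and at least $0$ against all beliefs. So every response begins with $o_1$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4: Part 1 and Membership

For fixed $m$, there are polynomially many patterns. Given the signature, each victim's set $E$ from A.1 is a union of polynomially many rational polytopes of fixed dimension. Their vertices can be listed in polynomial time. The value of the lie can then be computed by linear programming, as in McMahan et al. (2024, Lemmas 1–2), with one set of dual variables per victim.

A real matrix $C$ and its signature can be certified by giving a solution or a Farkas certificate for each pattern. Problems with polynomial-time real-RAM verification lie in $\exists\mathbb R$ (Erickson et al., 2020). This proves membership.

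Now let $m=3$, and regard the rows of $C$ and the unit vectors $e_j$ as vectors in the plane $\mathbb R^3/\mathbb R\mathbf 1$. A pattern $(I,J)$ is in the signature exactly when the rows in $I$ and the vectors $e_j$, $j\notin J$, have a nontrivial nonnegative linear dependence. Such a dependence must use a row, since $J\ne\emptyset$. Its existence depends only on which vectors vanish and on the cyclic order, with ties, of the other vectors and their negatives.

Use coordinates in which the $e_j$ are $(1,0)$, $(0,1)$ and $(-1,-1)$. Replace the finite slopes of the rows by multiples of $1/(n+1)$ in $[-1,2]$, preserving their order among themselves and relative to $0$ and $1$. Scale these rows to have first coordinate $\pm(n+1)$, keeping its sign. Scale vertical rows to $(0,\pm1)$ and keep zero rows. This gives an integer lie with the same signature and the stated bound.

For $m=2$, keep only the sign of $C_{i1}-C_{i2}$ in each row. The case $m=1$ is trivial. The integer lie is an NP certificate. ∎

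### C.2 Proof of Theorem 4: Hardness and Part 3

We use two published results. Deciding whether a rank-$3$ matroid, given by its bases, is representable over $\mathbb R$ is $\exists\mathbb R$-complete (Kim et al., 2024). For each real number field $F$, some rank-$3$ matroid is representable over $F$, and every subfield of $\mathbb R$ over which it is representable contains a copy of $F$ (MacLane, 1936). In both results we may delete loops.

**Step 1: Points and triangles.** We convert a loopless rank-$3$ matroid into constraints on two kinds of planar variables, *points* and *corners*. Each constraint says that a point is *in*, or is *out of*, the closed convex hull of three distinct corner variables. The matroid elements are points.

For each basis and each of its three elements, create three new corners. Require that element to be out of their triangle and the other two to be in it. This prevents the three points from being collinear, since one of three collinear points lies in the convex hull of the others. Non-collinear points satisfy these constraints with thin triangles.

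For each dependent triple, create new corners $a,b,c,d$ and require all three points to be in both $abc$ and $abd$. Add two auxiliary points:

- one in $abd$ and out of both $abc$ and $acd$;
- one in $abc$ and out of both $abd$ and $acd$.

We show that these constraints force collinearity. Let $\lambda\ne0$ be an affine dependence among $a,b,c,d$. Suppose $\lambda_a\lambda_c\ge0$, and choose its sign so that $\lambda_a,\lambda_c\ge0$. Write the first auxiliary point as a convex combination of the four corners. Add an increasing multiple of $\lambda$ to the weights, starting from zero, until a decreasing weight reaches zero. That weight belongs to $b$ or $d$, so the point lies in $acd$ or $abc$, a contradiction. Hence $\lambda_a\lambda_c<0$. The second auxiliary point similarly gives $\lambda_a\lambda_d<0$, so $\lambda_c\lambda_d>0$.

Take a nonzero affine function $g$ vanishing at $a$ and $b$. Then $\lambda_cg(c)+\lambda_dg(d)=0$, so $g(c)$ and $g(d)$ have opposite signs or both vanish. Thus $g$ vanishes on $abc\cap abd$, and the triple is collinear.

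Conversely, given a collinear triple, choose a convex quadrilateral with diagonals $ab$ and $cd$ such that $ab$ contains the triple. Put the auxiliary points at the midpoints of $bd$ and $bc$.

A real representation of the matroid can be moved projectively into an affine plane. So the constraints are satisfiable exactly when the matroid is representable over $\mathbb R$, and every solution represents it. Every point occurs in at least one in-constraint and one out-constraint.

**Step 2: The audience.** The columns are $0,1,2,3$. There is a row for each corner, rows $p$ and $\bar p$ for each point, and one further row $f$. The attacker's true reward is $0$ in row $f$ and in every row $\bar p$. It is $1$ in all other rows.

We specify each victim by its payoffs against $y$. Unlisted rows pay $-1$ and are strictly dominated.

- For the *frame victim*, every corner row pays $y_0$, and $f$ pays $0$.
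- For an out-constraint on $(p;t_1,t_2,t_3)$, row $p$ pays $y_0$, row $t_j$ pays $y_j$, and $\bar p$ pays $\frac14$.
- For an in-constraint, the payoffs are the same except that $\bar p$ pays $2y_0-\frac13$.

Given a lie, define $z_i=(C_{ij}-C_{i0})_{j=1}^3$ for each row $i$. Call a constraint *balanced* if
$$0\in\operatorname{conv}\{z_p,z_{t_1},z_{t_2},z_{t_3}\}.$$
If a constraint is balanced, the uniform $y$ is one of its victim's beliefs. That victim's maximin value is then $\frac14$: no row earns more against the uniform $y$, and mixing $p,t_1,t_2,t_3$ uniformly guarantees $\frac14$.

**Step 3: A lie with positive value solves the constraints.** Under such a lie, neither $f$ nor any $\bar p$ is a response of any victim. This has three consequences.

First, $z_t<0$ coordinatewise for every corner $t$. Otherwise some column $j\ne0$ is a best response to $t$. Then $(t,j)$ is an NE for the frame victim, which makes $f$ a response.

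Second, no out-constraint is balanced, since $\bar p$ would then be a response of its victim.

Third, every in-constraint is balanced. Suppose one is not, and take any NE $(x,y)$ for its victim. We show that $\bar p$ is a best response to $y$. This is clear if $x_{\bar p}>0$, so assume $x_{\bar p}=0$. If only corner rows were played, the attacker would choose column $0$, against which they are not best responses. Hence $x_p>0$, and $y_0=\max_jy_j$. As the constraint is unbalanced, $y$ cannot have full support. So $y_0\ge\frac13$, and $\bar p$ earns $2y_0-\frac13\ge y_0$, which is the payoff of the best response $p$. Thus $\bar p$ is a best response to every belief and is a maximin response, a contradiction.

For each point $p$, an out-constraint gives $z_p\ne0$. An in-constraint then gives $z_p>0$. For points and corners, put
$$\hat z_i=z_i/(\mathbf 1^\top z_i).$$
These vectors lie in the plane $\mathbf 1^\top z=1$. A constraint is balanced exactly when $\hat z_p$ lies in the convex hull of the three $\hat z_{t_j}$. The vectors $\hat z_i$ therefore solve the constraints. They represent the matroid over the field generated by the entries of $C$.

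**Step 4: A solution gives a lie of value $1$.** Map a solution affinely into the open triangle $\{z>0:\mathbf 1^\top z=1\}$. Let $z_p=z_{\bar p}$ be the position of $p$. Let $z_t$ be the negative of the position of $t$, and let $z_f=-\mathbf 1$. Exactly the in-constraints are balanced.

The frame victim's only belief is column $0$, so it plays only corner rows.

An in-victim has maximin value $\frac14$, and the uniform $y$ is among its beliefs. Every response must be a best response to that belief, so it uses only $p,t_1,t_2,t_3$.

For an out-victim, every NE has $y_0=\max_jy_j$. Otherwise only corner rows would be best responses, and the attacker would answer with column $0$. Moreover, $y$ is not uniform, because the constraint is unbalanced and $z_{\bar p}=z_p$. So $y_0>\frac14$ throughout the compact belief set. Moving weight from $\bar p$ to $p$ strictly improves the worst case, and no response uses $\bar p$.

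The lie therefore has value $1$.

The construction has polynomial size. Its optimum is $1$ if the matroid is representable over $\mathbb R$ and $0$ otherwise, which proves hardness. Applying it to MacLane's matroid and using the last sentence of Step 3 proves part 3. ∎
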